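# Optimal Sample-Specific Debiasing: Factorial Rates and a √2 Threshold for False Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased contrastive learning uses class probabilities and $M$ extra positive samples to approximate the loss that would be obtained without false negatives. Existing error bounds decay as $M^{-1/2}$ and grow exponentially with the inverse temperature. We determine what any method can achieve from this information. With exact sample-specific class probabilities, we construct an objective whose bias is at most $3/((M+1)(M+1)!)$ for every temperature, number of negatives, class distribution and similarity function. This is optimal up to a factor $e^{O(M)}$. With inexact probabilities there is a sharp threshold. If they are correct within a factor below $\sqrt2$, two extra positives give uniformly bounded bias. At the factor $\sqrt2$, no number of positives does. We also obtain a factorial rate for retrieval, and show that objectives of the existing form need order $\sqrt N$ positives to correct for $N$ negatives.

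## 1 Introduction

This paper determines how accurately a contrastive objective can be corrected for false negatives when each sample comes with an estimate of its class probability. A few positives and a rough estimate suffice, provided that the objective uses information that current methods discard.

Contrastive learning trains an image-text model to score a text higher against its own image than against $N$ random images (Oord et al., 2018; Radford et al., 2021). Some of these images share the latent class of the text (Saunshi et al., 2019). One would prefer to minimize the *true-negative loss*, which excludes them, but evaluating it requires labels.

Chuang et al. (2020) approximate this loss using $M$ extra positives and a constant class probability. P. Wang et al. (2023) note that clinical classes are very uneven, and replace the constant with a sample-specific estimate from a language model. Their analysis gives an error of order
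$$\Lambda\,(N^{-1/2}+M^{-1/2}+\delta),\qquad \Lambda=e^{2\gamma^2},$$
where $\gamma^2$ is the inverse temperature and $\delta$ is the relative error of the class probabilities. Their image-text models start at $\gamma^2=14$, where this bound asks for unattainable values of $M$ and $\delta$. They also leave open guarantees for retrieval and for general similarity functions.

Other corrections reweight hard negatives (Robinson et al., 2021) or change the model of the unlabeled data (L. Wang et al., 2024), but still plug in an average over the positives. Recent theory treats generalization with labels (Hieu and Ledent, 2026), consistency of contrastive risks (Li et al., 2026), and the supervised loss induced by the uncorrected objective (J. Wang et al., 2026). To our knowledge, the best possible correction has not been characterized.

We study the *bias*, the worst-case error that remains with unlimited data. The table summarizes our results. Here $H=N(\Lambda-1)/(N+\Lambda)$, which has order $\min(N,\Lambda)$ for $\gamma\ge1$.

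| Class probabilities | Extra positives | Methods | Smallest bias |
|---|---|---|---|
| exact | $M\ge1$ | all | $M^{-M}e^{O(M)}$ |
| within a factor $1+\delta\le 5/4$ | $M\ge2$ | all | $M^{-M}e^{O(M)}+\widetilde\Theta(\delta)$ |
| within a fixed factor $<\sqrt2$ | $M\ge2$ | all | $O(1)$ |
| within a factor $\sqrt2$ | any $M$ | all | $\Omega(\log H)$ |
| exact | $M=0$ | all | $\Omega(\log H)$ |
| exact | $1\le M\ll\sqrt H$ | existing form | $\Omega(\log(H/M^2))$ |

The upper bounds do not depend on the temperature, on $N$, or on the number of classes. They require neither separated classes nor a good encoder.

The discarded information is that *the negatives also arrive in groups of positives*. For each anchor, the classes divide the softmax mass into a hidden probability vector. The other groups in the data set, weighted by their class probabilities, reveal the first $M+1$ power sums of this vector. That is far too little to identify the classes, which can require groups about twice as large as the number of classes (Vandermeulen and Scott, 2019). It is enough to nearly determine the loss.

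Our construction uses the determinant expansion of Fredholm (1903). The closest technical precedent is due to Shin et al. (2024) in quantum information. They use Newton's identities to recover the $d$-th power sum of a spectrum from the first $k$ with error $d/k!$. Since $d$ would grow with $N$ here, we need estimates without that factor. Our lower bounds use the standard link between moment matching and polynomial approximation (Linial and Nisan, 1990; Wu and Yang, 2016).

### Generalizable Insights about Machine Learning in the Context of Healthcare

For learning from images and reports, the results suggest that (i) a second independent image with the same finding supplies information that more image-report pairs cannot, (ii) a language model prior can be useful even when it is only roughly calibrated, and (iii) the grouping of the negative images should be retained during training.

## 2 Methods

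We first describe the model and review debiased contrastive learning. We then construct the new objective and extend it to inexact probabilities and to retrieval.

### 2.1 Notation and Problem Setup

Let $\rho$ be a distribution on a countable set of at least two latent classes, each with positive probability. Class $c$ has image distribution $\mathcal D_c$. The marginal and true-negative distributions are
$$\mathcal D=\sum_c\rho(c)\mathcal D_c,\qquad \mathcal E_c=\frac{\mathcal D-\rho(c)\mathcal D_c}{1-\rho(c)}.$$

The learner observes i.i.d. *records* $(x,\eta,v_0,\dots,v_M)$. A record has a hidden class $c\sim\rho$. Given $c$, the anchor $x$ and the class probability estimate $\eta$ have an arbitrary joint law, and $v_0,\dots,v_M$ are i.i.d. from $\mathcal D_c$, independently of $(x,\eta)$. The paired image is $x^+=v_0$, and the others are the extra positives. We say that $\eta$ is *$A$-accurate* if
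$$\rho(c)/A\le\eta\le A\rho(c)\quad\text{almost surely}.$$
This model includes that of P. Wang et al. (2023), where $c$ and $\eta$ are functions of $x$.

A similarity function is any measurable $s$ with $|s|\le\gamma^2$. The target, as in that paper and in Chuang et al. (2020), is the true-negative loss
$$\overline{\mathcal L}(s)=\mathbb E\log\Big(1+Ne^{-s(x,x^+)}\,\mathbb E_{y\sim\mathcal E_c}e^{s(x,y)}\Big).$$

For an anchor $x$, define
$$Z=\mathbb E_{y\sim\mathcal D}e^{s(x,y)},\qquad \mu_c=\frac{\mathbb E_{y\sim\mathcal D_c}e^{s(x,y)}}{Z},\qquad w_c=\rho(c)\mu_c .$$
We suppress the dependence on $x$. The weights $w_c$ sum to one. Set $\lambda=NZe^{-s(x,x^+)}/(1-\rho(c))$ and $z=\lambda/(1+\lambda)$. Then
$$\overline{\mathcal L}(s)=\mathbb E\log\big(1+\lambda(1-w_c)\big)=\mathbb E\big[\log(1+\lambda)+\log(1-zw_c)\big].\tag{1}$$

### 2.2 Debiased Contrastive Learning

Suppose that $\eta=\rho(c)$. Given $(c,x,x^+)$, the variables
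$$W_i=\eta\,e^{s(x,v_i)}/Z,\qquad i=1,\dots,M,$$
are independent with mean $w_c$. Debiased contrastive learning substitutes their average for $w_c$ in (1), with clipping and a sample estimate of $Z$. A good encoder has $w_c$ close to one, which is where this substitution is least stable.

More generally, the product $W_1\cdots W_i$ is unbiased for $w_c^i$, so every polynomial of degree $M$ in $w_c$ can be estimated. No fixed polynomial of low degree approximates $\log(1-zw)$ well on $[0,1]$ when $z$ is near one. We therefore choose a different polynomial for each anchor.

### 2.3 The Determinant Objective

Let $(x',\eta',v_0',\dots,v_M')$ be an independent record. With exact class probabilities, the power sums of the weights are observable:
$$p_j:=\sum_c w_c^j=Z^{-j}\,\mathbb E\Big[(\eta')^{j-1}\prod_{i=0}^{j-1}e^{s(x,v_i')}\,\Big|\,x\Big],\qquad 1\le j\le M+1.$$
Write $\prod_c(1-tw_c)=\sum_i(-t)^ie_i$, where the $e_i$ are the elementary symmetric functions of the weights. Let $\Pi_j(t)=\sum_{i\le j}(-t)^ie_i$ be the truncations of this determinant. Newton's identities give
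$$\Pi_0=1,\qquad \Pi_j(t)=\frac1j\sum_{i=1}^j(1-p_it^i)\,\Pi_{j-i}(t).\tag{2}$$

The quantity $1/(1-tw_c)$ is the ratio of two such determinants, one without class $c$ and one with it. Truncating both and integrating over $t$ leads to the loss
$$\ell_M=\log(1+\lambda)-\int_0^z\frac{\sum_{i=0}^Mt^i\,\Pi_{M-i}(t)\,W_1\cdots W_i-\Pi_{M+1}(t)}{t\,\Pi_{M+1}(t)}\,dt,\tag{3}$$
where the empty product is one. For example,
$$\ell_1=\log(1+\lambda)-\int_0^z\frac{W_1-te_2}{1-t+t^2e_2}\,dt,\qquad e_2=\frac{1-p_2}{2}.$$
The objective $\mathcal L_M(s)=\mathbb E\,\ell_M$ depends only on the law of the records.

**Theorem 1.** *Let $\eta=\rho(c)$ and $M\ge1$. For every model, every $N$ and every bounded $s$,*
$$0\le(-1)^{M+1}\big(\mathcal L_M(s)-\overline{\mathcal L}(s)\big)\le\varepsilon_M:=\frac{3}{(M+1)\,(M+1)!}.$$
*For $M\ge2$, the right side can be replaced by $\varepsilon_M\min\{1,\overline{\mathcal L}(s)\}$.*

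Appendix A.1 contains the proof.

A minimizer of $\mathcal L_M$ over any family of encoders is therefore within $\varepsilon_M$ of the best true-negative loss in that family. For $M=2,3,4$, these gaps are $1/6$, $1/32$ and $1/200$. For odd $M$ we have $\overline{\mathcal L}\le\mathcal L_M$, so downstream upper bounds in terms of $\overline{\mathcal L}$ also hold in terms of $\mathcal L_M$.

### 2.4 Inexact Class Probabilities

A relative error $\delta$ in $\eta$ moves the estimate of $1-w_c$ by about $\delta$. This appears to require $\delta\lesssim1/H$. However, $1-w_c$ is small only when one class dominates the softmax, and then its weight can be read from ratios of moments. The estimate $\eta$ is needed only to certify that the dominant mass belongs to one class rather than two. This is possible when $A<2/A$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $\max_c\rho(c)\le1/2$ and that $\eta$ is $A$-accurate for a known $A<\sqrt2$. Put $\delta=A-1$ and $\sigma=1-A/\sqrt2$. In each case below there is an explicit estimator $\widehat{\mathcal L}$, using $2n$ records, such that for each $s$, with probability at least $1-\beta$,*
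$$\big|\widehat{\mathcal L}(s)-\overline{\mathcal L}(s)\big|\le\mathrm{bias}+\frac{(2\Lambda)^{CM}}{\sigma^2}\sqrt{\frac{\log(2n/\beta)}{n}}.$$

*(a) If $A=1$ and $M\ge1$, then $\mathrm{bias}=\varepsilon_M$.*

*(b) If $M\ge2$, then $\mathrm{bias}=2\log(1/\sigma)+C$.*

*(c) If $M\ge2$ and $0<\delta\le1/4$, then $\mathrm{bias}=C\big(\varepsilon_M+\delta\log^3(1/\delta)\big)$.*

Appendix A.2 contains the construction and the proof.

By a union bound, minimizing $\widehat{\mathcal L}$ over a finite family $\mathcal S$ gives excess true-negative loss at most twice this bound, with $\beta/|\mathcal S|$ in place of $\beta$. An infinite family can be replaced by a cover in the supremum norm, in which $\overline{\mathcal L}$ is 2-Lipschitz.

### 2.5 Cross-Modal Retrieval

Draw a gallery of $N$ images from $\mathcal D$, each with a hidden class. Let $\mathrm{R@}K$ be the probability that fewer than $K$ gallery images *from other classes* score at least $s(x,x^+)$. This is the filtered form of recall (Bordes et al., 2013), which does not penalize a model for returning another correct image.

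**Theorem 3.** *Let $\eta=\rho(c)$, $M\ge12$ and $1\le K\le N$. For every measurable $s$, bounded or not, there is a bounded statistic of $N+1$ records whose expectation, in every model, differs from $\mathrm{R@}K$ by at most*
$$6e^6\,2^K\,\frac{3^{M+1}}{(M+1)!}.$$

Appendix A.3 contains the proof. The number of positives needed to evaluate retrieval without labels thus does not grow with the gallery.

## 3 Lower Bounds

### 3.1 Arbitrary Learners

Call $\Delta$ *unavoidable* if there are two models and two similarity functions $s_1,s_2$ such that:

- both models have finitely many classes and $\max\rho\le1/2$;
- each $s_i$ is a dot product of embeddings of norm $\gamma$;
- records have the same law in both models;
- $\overline{\mathcal L}(s_1)$ and $\overline{\mathcal L}(s_2)$ differ by at least $2\Delta$, and exchange values between the models.

At any sample size, every estimator of $\overline{\mathcal L}(s_1)$ then has expected error at least $\Delta$ in one of the models. Likewise, every learner choosing between $s_1$ and $s_2$ has expected excess loss at least $\Delta$ in one of them.

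**Theorem 4.** *For every $N\ge1$, the following values are unavoidable with $A$-accurate class probabilities.*

*(a) $(200(M+2))^{-(M+3)}$, for $A=1$, $M\ge1$ and $\gamma=1$.*

*(b) $\frac14\log(1+H/3)$, for $A=\sqrt2$ and every $M$.*

*(c) $\delta/70$, for $A=1+\delta\le\sqrt2$, $H\ge1$ and every $M$.*

*(d) $\frac18\log(H/12)$, for $A=1$ and $M=0$.*

Appendix A.4 contains the proof.

By part (a) and Theorem 2(a), the number of positives necessary and sufficient for bias $\varepsilon$ with exact probabilities is
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
By part (b) and Theorem 2(b), for $M\ge2$ the bias can be bounded uniformly in $N$ and $\gamma$ if and only if $A<\sqrt2$.

### 3.2 Objectives of the Existing Form

Call an objective *local* if it is the expectation of a function of $\eta$ and the scores
$$s(x,v_0),\dots,s(x,v_M),\ s(x,u_1),s(x,u_2),\dots,$$
where the $u_j$ are independent draws from $\mathcal D$. The four corrections cited in the introduction are all local.

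**Theorem 5.** *For every $M,N,\gamma$ there are a model with two equally likely classes and exact $\eta$, and similarity functions $s_1,s_2$, such that every local objective takes the same value at $s_1$ and $s_2$, while*
$$\overline{\mathcal L}(s_1)-\overline{\mathcal L}(s_2)\ge\frac13\log\frac{H}{16(M+1)^2}-\frac1H .$$

Appendix A.5 contains the proof. When $\Lambda\ge N$, a local objective needs $\Omega(\sqrt N)$ extra positives for bounded bias. Objective (3) needs one.

## 4 Discussion

Theorem 4(b) shows why the class probability has to be sample-specific. Its two models have the same list of class probabilities and the same distribution of groups of every size. They differ only in which samples belong to the large class.

When $\max\rho\le1/2$, replacing $\mathcal E_c$ by $\mathcal D$ changes the loss by at most $\log(2\Lambda)$. Parts (b) and (d) of Theorem 4 match this up to a constant factor when $N\ge\Lambda$ and $\Lambda$ is large. With pairs alone, or with probabilities off by $\sqrt2$, no correction is substantially better in the worst case than none.

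### Limitations

Our positives are independent given the class. Reusing $x^+$ as $v_1$, as P. Wang et al. (2023) do in their experiments, counts as $M=0$, and augmentations of one image are generally dependent. Our lower bounds are worst-case statements and do not contradict gains observed on particular data.

Only the bias is independent of the temperature. The sampling term in Theorem 2 is not, and we do not optimize the variance in Theorem 3. We have run no experiments and do not analyze optimization.

We require every estimate $\eta$ to be $A$-accurate, and we do not know whether language models meet this standard. The case $M=1$ with inexact probabilities remains open, as does retrieval with inexact probabilities.

## 5 Conclusion

Sample-specific class probabilities allow false negatives to be corrected at a factorial rate in the number of positives, uniformly over temperatures and class distributions. The rate is optimal up to an exponential factor, and uniform correction survives errors in the probabilities up to the sharp factor $\sqrt2$. Objectives of the existing form cannot attain these guarantees.

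## References

- A. Bordes, N. Usunier, A. García-Durán, J. Weston, O. Yakhnenko. Translating embeddings for modeling multi-relational data. NeurIPS, 2013.
- C.-Y. Chuang, J. Robinson, L. Yen-Chen, A. Torralba, S. Jegelka. Debiased contrastive learning. NeurIPS, 2020.
- I. Fredholm. Sur une classe d'équations fonctionnelles. *Acta Mathematica*, 1903.
- N. M. Hieu, A. Ledent. A refined generalization analysis for extreme multi-class supervised contrastive representation learning. arXiv:2605.07596, 2026.
- Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
- N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.
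- J. Robinson, C.-Y. Chuang, S. Sra, S. Jegelka. Contrastive learning with hard negative samples. ICLR, 2021.
- N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- M. Shin, J. Lee, S. Lee, K. Jeong. Resource-efficient algorithm for estimating the trace of quantum state powers. arXiv:2408.00314, 2024.
- R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.
- J. Wang, Q. Ma, X. Zhou, G. Hu, H. Li, X. Liu. Internal discrepancy for contrastive learning: generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.
- L. Wang et al. Contrastive learning with negative sampling correction. arXiv:2401.08690, 2024.
- P. Wang, Y. Liu, C.-Y. Ko, W. M. Wells, S. Berkowitz, S. Horng, P. Golland. Sample-specific debiasing for better image-text models. arXiv:2304.13181, 2023.
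- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

## Appendix A. Theoretical Results

Throughout, $k=M+1$. For a probability vector $(w_c)$, we label a largest entry $w_1$ and put
$$\theta=1-w_1,\qquad q=1-p_2=2e_2 .$$
A superscript $(c)$ means that $w_c$ is deleted, without renormalizing. Constants in $O(\cdot)$ are absolute. Taking the logarithm of the determinant gives the formal identity
$$\sum_{j\ge0}\Pi_j(t)y^j=\frac{1}{1-y}\exp\Big(-\sum_{i\ge1}\frac{p_i(ty)^i}{i}\Big).\tag{4}$$
Differentiating in $y$ shows that (4) is equivalent to (2).

### A.1 Proof of Theorem 1

**Lemma A.1.** *Let $M\ge1$. For every probability vector and every $c$:*

*(i) $\Pi_M^{(c)}(t)=\sum_{i=0}^M(tw_c)^i\Pi_{M-i}(t)$ and $\Pi_k(t)=(1-tw_c)\Pi_M^{(c)}(t)+(-t)^ke_k^{(c)}$.*

*(ii) $\theta\le q\le2\theta$ and $e_k^{(c)}\le q(1-w_c)^M/k!$.*

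*(iii) $\Pi_k(t)\ge q/3$ for $t\in[0,1]$.*

*Proof.* (i) Since $e_j=e_j^{(c)}+w_ce_{j-1}^{(c)}$, we have $\Pi_j=\Pi_j^{(c)}-tw_c\Pi_{j-1}^{(c)}$. Iteration gives the first identity, and $j=k$ gives the second.

(ii) The first claim follows from $w_1^2\le p_2\le w_1$. Put $\vartheta=1-w_c$. Since $q\le2\vartheta$,
$$2e_2^{(c)}=q-2w_c\vartheta\le q-w_cq=q\vartheta.$$
Every nonnegative summable vector satisfies $je_j\le e_1e_{j-1}$, as expanding the product shows. Applied to the deleted vector, this gives $e_k^{(c)}\le2e_2^{(c)}\vartheta^{k-2}/k!\le q\vartheta^M/k!$.

(iii) By the same inequality, the terms $t^je_j$ are nonincreasing and $e_3\le e_2/3$. The alternating partial sums therefore satisfy
$$\Pi_k(t)\ge\Pi_3(t)\ge1-t+t^2q/3\qquad(k\ge2).$$
The right side decreases on $[0,1]$ to $q/3$. ∎

Since $s$ is bounded and there are at least two classes, $q>0$. Condition on $(c,x,x^+)$. Each product $W_1\cdots W_i$ has mean $w_c^i$. By Lemma A.1(i), the integrand in (3) has mean
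$$\frac{\Pi_M^{(c)}(t)-\Pi_k(t)}{t\,\Pi_k(t)}=\frac{w_c}{1-tw_c}+\frac{(-t)^Me_k^{(c)}}{(1-tw_c)\Pi_k(t)}.\tag{5}$$
The first term integrates to $-\log(1-zw_c)$. Hence
$$\mathbb E[\ell_M\mid c,x,x^+]-\log(1+\lambda\vartheta)=(-1)^{M+1}\int_0^z\frac{t^Me_k^{(c)}}{(1-tw_c)\Pi_k(t)}\,dt .$$
Since $1-tw_c\ge\vartheta$, parts (ii) and (iii) place the last integrand between $0$ and $3t^M\vartheta^{M-1}/k!$. The integral thus lies between $0$ and $\varepsilon_Mz^{M+1}\vartheta^{M-1}\le\varepsilon_M$. For $M\ge2$ we also have
$$z^{M+1}\vartheta^{M-1}\le\frac{\lambda\vartheta}{1+\lambda\vartheta}\le\log(1+\lambda\vartheta).$$
Taking expectations and using (1) proves both claims. ∎

### A.2 Proof of Theorem 2

We need a stability estimate for (3) and a test for a dominant class. Let $I(t;p,u)$ be the integrand of (3) with every $W_i$ replaced by $u$, and with $\Pi_j$ computed from $p$ by (2).

**Lemma A.2.** *Suppose that $\theta>0$, that $\hat p_i\in[0,1]$ and $|\hat p_i-p_i|\le i\alpha$ for $i\le k$, and that $|u-w_c|\le\alpha\le\theta/(6k)$. Then, for $t\in[0,1]$, the perturbed truncation satisfies $\widehat\Pi_k(t)\ge\theta/6$, and*
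$$|I(t;\hat p,u)-I(t;p,w_c)|=O\big((k^2/\theta+k/\theta^2)\,\alpha\big).$$

*Proof.* For arbitrary parameters in $[0,1]^k$, induction in (2) gives $0\le\Pi_j\le1$. Identity (4) gives $\partial\Pi_j/\partial p_i=-t^i\Pi_{j-i}/i$ for $i\le j$. Thus $|\widehat\Pi_j-\Pi_j|\le k\alpha$, and Lemma A.1 gives $\widehat\Pi_k\ge\theta/6$.

By (4), the numerator of $I$ divided by $t$ equals
$$t^M\big(\Pi_M(1)-\Pi_k(1)\big)+\sum_{i=1}^Mt^{i-1}u^i\,\Pi_{M-i}(t).$$
It changes by $O(k^2\alpha)$ under the perturbation. By (5), the unperturbed quotient is $O(1/\theta)$. The quotient therefore changes by $O(k^2\alpha+k\alpha/\theta)/\widehat\Pi_k$. ∎

For $0\le j\le M$, define the observable moments
$$m_j(h)=\sum_cw_c\mu_c^j\,\mathbb P(\eta\ge h\mid c)=Z^{-j-1}\,\mathbb E\Big[\mathbf 1\{\eta'\ge h\}\prod_{i=0}^je^{s(x,v_i')}\,\Big|\,x\Big].\tag{6}$$
For $M\ge2$, put $V(a)=1-2a\,m_1(a/\sqrt2)+a^2m_2(a/\sqrt2)$.

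**Lemma A.3.** *For all $a>0$,*
$$V(a)\ge\sigma^2\theta+w_1\min\{1,(1-a\mu_1)^2\}.$$
*If $\theta\le\sigma$, then $1/\mu_1\le1$ and $V(1/\mu_1)\le\theta$.*

*Proof.* We have
$$V(a)=\sum_cw_c\,\mathbb E\big[(1-a\mu_c\mathbf 1\{\eta\ge a/\sqrt2\})^2\mid c\big].$$
If $c\ne1$, then $w_c\le1/2$. On the event $\eta\ge a/\sqrt2$, this gives $a\mu_c\le\sqrt2Aw_c\le1-\sigma$. Each square with $c\neq1$ therefore lies in $[\sigma^2,1]$, which proves the lower bound.

Suppose that $\theta\le\sigma$, and take $a=1/\mu_1=\rho(1)/w_1\le1$. Class 1 has $\eta\ge aw_1/A\ge a/\sqrt2$, so its term vanishes. ∎

**Step 1: estimating the moments.** Below, $B$ denotes a quantity $(2\Lambda)^{O(M)}$ that may change between occurrences. Since $\mu_c\ge1/\Lambda$ and $\max\rho\le1/2$, we always have $\theta\ge1/(2\Lambda)$.

Use $n$ records as references and $n$ as anchors. For each anchor, form $\widehat Z$ and $\hat m_j(h)$ by replacing the expectations in $Z$ and (6) with averages over the references. After normalization by the true $Z$, the summands are bounded by $\Lambda^k$. The uniform deviation bound for threshold classes and a union bound show that, with probability at least $1-\beta/2$,
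$$|\widehat Z/Z-1|\le\tau,\qquad \sup_{j,h}|\hat m_j(h)-m_j(h)|\le\tau,\qquad\text{where }\tau=B\sqrt{\log(2n/\beta)/n},$$
for all $n$ anchors. We work on this event. Elsewhere, undefined statistics may be set arbitrarily.

We may assume $\tau\le\sigma^2(2\Lambda)^{-C'M}$ for any fixed $C'$. Otherwise the constant estimate $\log(1+N)$, whose error is at most $\log\Lambda$, satisfies the theorem.

For an anchor record, put
$$U_i=e^{s(x,v_i)}/\widehat Z,\qquad \hat\lambda=N\widehat Ze^{-s(x,x^+)}/(1-\eta),\qquad \hat z=\hat\lambda/(1+\hat\lambda).$$
Condition on the references and on $(c,x,\eta,x^+)$ for every anchor. Then $U_1,\dots,U_M$ are independent with mean $\bar u=\mu_cZ/\widehat Z$. Since $|\log(\hat\lambda/\lambda)|=O(\delta+\tau)$, the quantity
$$\ell^\circ=\log(1+\hat\lambda)+\log(1-\hat zw_c)$$
is within $O(\delta+\tau)$ of the integrand in (1). We construct statistics whose conditional means approximate $\ell^\circ$, assuming $M\delta\le1$, so that $A^M\le e$.

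**Step 2: the determinant statistic.** Evaluate (3) with $\hat\lambda$, $\hat z$, $W_i=\eta U_i$, $\hat p_1=1$ and
$$\hat p_{j+1}=\min\Big\{1,\int_0^1jh^{j-1}\hat m_j(h)\,dh\Big\}.$$
With $m_j$ in place of $\hat m_j$, the integral equals $\sum_cw_c\mu_c^j\,\mathbb E[\eta^j\mid c]$, which is within a factor $A^j$ of $p_{j+1}$. Hence $|\hat p_{j+1}-p_{j+1}|\le2j\delta+\tau$. Also $|\eta\bar u-w_c|\le\delta+3\tau$.

Put $\alpha=2\delta+3\tau$. If $\alpha\le\theta/(6k)$, Lemma A.2 and Appendix A.1 show that the conditional mean differs from $\ell^\circ$ by at most
$$\varepsilon_M+O\big((k^2/\theta+k/\theta^2)\alpha\big).\tag{7}$$

**Step 3: the statistic for a dominant class.** Let $M\ge2$, and compute $\widehat V$ from $\hat m_1,\hat m_2$. Test whether some $a\in(0,1]$ satisfies $\widehat V(a)\le\sigma^2/(100M)$. On this interval, $|\widehat V-V|\le3\tau\le\sigma^2/(200M)$. If the test fails, Lemma A.3 gives
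$$\theta\ge\sigma^2/(200M).\tag{8}$$

If the test succeeds at $a$, the same lemma gives $\theta\le0.015/M$ and $|a\mu_1-1|\le0.03$. Thus $a/\rho(1)\in[0.97,1.04]$. Set $h=a/2$. Class 1 always has $\eta\ge h$. Any other class in which $\eta\ge h$ can occur has $\rho(c)\ge h/\sqrt2\ge\rho(1)/3$, and so $\mu_c/\mu_1\le3\theta/w_1\le4\theta$. Since $\mu_1\ge1$, it follows that, for $j\in\{M-1,M\}$,
$$\Big|\frac{\hat m_j(h)}{w_1\mu_1^j}-1\Big|\le\xi:=2\theta(4\theta)^{M-1}+2\tau.$$
Define
$$\hat\mu=\frac{\hat m_M(h)}{\hat m_{M-1}(h)},\qquad \hat w=\frac{\hat m_{M-1}(h)^M}{\hat m_M(h)^{M-1}}.$$
Then $\hat\mu/\mu_1=1+O(\xi)$ and $|\hat w-w_1|\le3M\xi\le0.36\,\theta+6M\tau\le\theta/2$.

With $T(y)=\sum_{i=1}^My^i/i$, use the statistic
$$\log(1+\hat\lambda)-\sum_{i=1}^M\frac{(\hat z\eta)^i}{i}U_1\cdots U_i+\mathbf 1\{\eta\ge h\}\frac{U_1\cdots U_M}{\hat\mu^M}\Big[\log(1-\hat z\hat w)+T(\hat z\eta\hat\mu)\Big].$$
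Its conditional mean is obtained by replacing each $U_i$ with $\bar u$.

If $c=1$, the indicator equals one and $\bar u/\hat\mu=1+O(\xi)$. Both $T$ and $T'$ are $O(M)$ at the relevant arguments, because $\eta\mu_1\le A$ and $A^M\le e$. The two polynomial terms thus cancel up to $O(M^2\xi)$. The logarithmic term differs from $\log(1-\hat zw_1)$ by $O(M\xi/\theta)$. As $M\le1/\theta$, the total error is $O(M\xi/\theta)$.

If $c\ne1$, then $w_c\le\theta$ and $\eta\bar u\le2\theta$. The first two terms differ from $\ell^\circ$ by $O(\theta^{M+1}+\delta+\tau)$. When the indicator equals one, we have $\bar u/\hat\mu\le5\theta$. Using $(\bar u/\hat\mu)^M(\eta\hat\mu)^i=(\bar u/\hat\mu)^{M-i}(\eta\bar u)^i$, the last term is at most $(5\theta)^M(2/\theta+M)$ in absolute value.

In both cases the error is
$$O\big(M(5\theta)^{M-1}+\delta\big)+B\tau=O(\varepsilon_M+\delta)+B\tau,\tag{9}$$
because $5\theta\le0.075/M$ and $(M+1)(M+1)!\le4M^{M+2}$.

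**Step 4: combining the statistics.** For (a), always use Step 2. Since $\delta=0$ and $\theta\ge1/(2\Lambda)$, the error (7) is at most $\varepsilon_M+B\tau$.

For (b), discard positives until $M=2$. Use Step 3 when its test succeeds, and $\log(1+\hat\lambda)$ otherwise. By (8), the latter has error at most $\log(1/\theta)\le\log(400/\sigma^2)$.

For (c), we may assume that $\delta$ is below a small absolute constant, since otherwise (b) applies. Discard positives until $2\le M\le\lceil\log(1/\delta)\rceil$. If any are discarded, the new $\varepsilon_M$ is $O(\delta)$. Use Step 3 when its test succeeds, and Step 2 otherwise. In the latter case, (8) ensures that $\alpha\le\theta/(6k)$, and (7) is at most $\varepsilon_M+O(M^3\delta)+B\tau$.

Let $\widehat{\mathcal L}$ be the average of the chosen statistics. They are conditionally independent and lie within $B$ of $\log(1+N)$, by the lower bounds on $\widehat\Pi_k$, $\hat\mu$ and $1-\hat w$. Apply Hoeffding's inequality to this average, and again to the i.i.d. integrands in (1). Together with (7)–(9), this proves the theorem. ∎

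### A.3 Proof of Theorem 3

Condition on $(c,x,x^+)$. Let $S=\{y:s(x,y)\ge s(x,x^+)\}$ and $a=\mathcal D(S)$. Assume for now that $a>0$, and in this proof use the probability vector $w_{c'}=\rho(c')\mathcal D_{c'}(S)/a$. The conditional recall is $F(w_c)$, where
$$F(\zeta)=\sum_{j<K}\binom Nj\big(a(1-\zeta)\big)^j(1-a+a\zeta)^{N-j}.$$
Let $R$ be the remainder of $F$ modulo the monic polynomial $Q(\zeta)=\zeta^k\Pi_k(1/\zeta)$. Its degree is at most $M$.

**Estimating $R(w_c)$.** Set $Y=aw_c$ and $P_j=a^jp_j$, so that $a=P_1$. Give $Y$ weight one and $P_j$ weight $j$. In these variables, $F$ is a polynomial of weighted degree at most $N$, and $a^kQ$ is weighted homogeneous and monic in $Y$. Hence $R(w_c)$ is a fixed polynomial in $Y,P_1,\dots,P_k$ of weighted degree at most $N$. This polynomial also gives the exact recall when $a=0$.

The anchor record estimates $Y^i$ without bias by $\eta^i\mathbf 1\{v_1,\dots,v_i\in S\}$. Any other record estimates $P_j$ by $(\eta')^{j-1}\mathbf 1\{v_0',\dots,v_{j-1}'\in S\}$. Using a separate record for each factor $P_j$ of a monomial gives a bounded unbiased estimate of $R(w_c)$ from $N+1$ records.

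**Bounding $F(w_c)-R(w_c)$.** Lemma A.1 gives
$$|Q(w_c)|=e_k^{(c)}\le2\theta(1-w_c)^M/k!.$$
The error vanishes if $\theta=0$, so assume $\theta>0$. Consider
$$\Omega=\{\zeta\in\mathbb C:|\zeta|+|1-\zeta|/2<1\}.$$
This convex subset of the unit disk contains $[0,1)$ and has perimeter at most $2\pi$. On its closure, $r=a|1-\zeta|/2$ satisfies $|1-a+a\zeta|\le1-r$. Consequently
$$|F(\zeta)|\le\sum_{j<K}\binom Nj(2r)^j(1-r)^{N-j}\le2^{K-1}.$$

Now let $\zeta\notin\Omega$. The function defining $\Omega$ is $3/2$-Lipschitz, so $|\zeta-w|\ge(1-w)/3$ for $w\in[0,1]$. In particular, $|\zeta|\ge1/3$. For $w\le1/2$ we get $|1-w/\zeta|^{-1}\le1+6w$, and hence
$$\Big|\prod_{c'\ne1}(1-w_{c'}/\zeta)\Big|\ge e^{-6}.$$
By Lemma A.1(i),
$$\frac{Q(\zeta)}{(\zeta-w_1)\zeta^M}=\Pi_M^{(1)}(1/\zeta)+\frac{(-1)^ke_k^{(1)}}{(\zeta-w_1)\zeta^M}.$$
Since $e_j^{(1)}\le\theta^j/j!$, the right side differs from the preceding product by at most
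$$\sum_{j\ge k}\frac{3^j}{j!}+\frac{3^k}{k!}\le\frac{3^{k+1}}{k!}\le\frac{e^{-6}}2\qquad(k\ge13).$$
Thus $|Q(\zeta)|\ge e^{-6}\theta\,3^{-k}/2$ outside $\Omega$, and all zeros of $Q$ lie in $\Omega$. Hermite's remainder formula gives
$$|F(w_c)-R(w_c)|=\Big|\frac{Q(w_c)}{2\pi i}\oint_{\partial\Omega}\frac{F(\zeta)\,d\zeta}{Q(\zeta)(\zeta-w_c)}\Big|\le\frac{2\theta(1-w_c)^M}{k!}\cdot2^{K-1}\cdot\frac{2e^63^k}{\theta}\cdot\frac{3}{1-w_c}.$$
This is at most $6e^62^K3^k/k!$. Taking expectations finishes the proof. ∎

### A.4 Proof of Theorem 4

Each construction has two blocks of classes, one of type I and one of type II. The second model exchanges the types. The function $s_i$ treats block $i$ in a fixed way, so the two losses exchange values.

For (b)–(d), each block has mass $1/2$, and each anchor and image reveals its block. An *active* anchor of block $i$ scores, under $s_i$, $+\gamma^2$ on *marked* images of block $i$ and $-\gamma^2$ on all other images. All other anchors score zero. Unless stated otherwise, all anchors are active and all images are marked. Data points carry no further information.

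Suppose that a fraction $f$ of an anchor's true negatives score $+\gamma^2$ and the rest score $-\gamma^2$. According to the sign of $s(x,x^+)$, its loss is
$$L_+(f)=\log(1+N/\Lambda)+\log(1+Hf),\qquad L_-(f)=\log(1+N)+\log(1+H'f),\tag{10}$$
where $H'=N(\Lambda-1)/(N+1)\ge H$.

**Part (b).** Type I is one class of probability $1/2$. Type II is two classes of probability $1/4$. The constant $\eta=1/\sqrt8$ is $\sqrt2$-accurate for both. The fractions $f$ are $0$ and $1/3$, so the losses differ by $\frac12\log(1+H/3)$.

**Part (c).** Put $d=\delta/A$ and $\eta=1/4$. The two classes of a block have probabilities $(1/4,1/4)$ in type I and $((1+d)/4,(1-d)/4)$ in type II. Thus $\eta$ is $A$-accurate. Active anchors have total mass $1/4$ in each block, and all belong to its first class. The fractions $f$ are $1/3$ and $(1-d)/(3-d)\le1/3-2d/9$. By concavity, the losses differ by at least
$$\frac14\cdot\frac{2dH/9}{1+H/3}\ge\frac d{24}\ge\frac{\delta}{35}.$$

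**Part (d).** Each block has two classes of probability $1/4$. In type I, exactly the images of the first class are marked. In type II, images are marked by fair coins. With one image per record, these types have the same law. The losses differ by
$$\tfrac14\big[L_+(1/6)+L_-(1/6)-L_+(0)-L_-(1/3)\big]\ge\tfrac14\big[\log(1+H/6)-\log2\big]\ge\tfrac14\log(H/12).$$

**Part (a).** Let $J=M+2$. Put $b=1/(2J)$ if $N\ge12J^2$, and $b=1/(50J)$ otherwise. Take $1+1/b$ equally likely classes, including two blocks of $J$ classes each. Anchors are constant. Images are $y\in\{\pm1\}^2$, with independent coordinates given the class, and $s_i(x,y)=y_i$.

Coordinate $i$ has mean zero outside block $i$. Within that block, its class means are $\cos(j\pi/J)$ for $0\le j<2J$, with $j$ even in type I and odd in type II. Define
$$\mathcal A(G)=\frac1J\sum_{j=0}^{2J-1}(-1)^jG(\cos(j\pi/J)).$$
This functional annihilates polynomials of degree below $J$, and equals 2 on the Chebyshev polynomial of degree $J$. A record contains $J-1$ images, so its law is the same in both models. Moreover, $\mathcal A$ is supported on $J+1$ points, so it is $2^{2-J}$ times their divided difference. For smooth $G$, it follows that
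$$\mathcal A(G)=2^{2-J}G^{(J)}(u)/J!\quad\text{for some }u\in[-1,1].\tag{11}$$

If a class has coordinate mean $u$, its true negatives have mean $-bu$. Up to an affine function of $u$, its loss is
$$G(u)=\tfrac{1+u}2\log(a_+-bu)+\tfrac{1-u}2\log(a_--bu),\qquad a_\pm=\frac{\cosh1+e^{\pm1}/N}{\sinh1}.$$
Here $a_+-a_-=2/N$ and $1\le a_--bu\le2$. With $\phi(a)=(a-bu)^{-J}$, Leibniz's rule gives
$$\frac{G^{(J)}(u)}{(J-1)!\,b^{J-1}}=\frac J2\int_{a_-}^{a_+}\phi(a)\,da-b\Big[\tfrac{1+u}2\phi(a_+)+\tfrac{1-u}2\phi(a_-)\Big].$$
The function $\phi$ is decreasing, and $\phi\ge\phi(a_-)/e$ on $[a_-,a_-+1/J]$.

If $N\ge12J^2$, the first term is at most $b\phi(a_-)/6$ and the subtracted term is at least $b\phi(a_-)/e$. Otherwise the interval has length at least $1/(6J^2)$. The first term is then at least $\phi(a_-)/(12eJ)\ge1.5\,b\phi(a_-)$, and the subtracted term is at most $b\phi(a_-)$. In both cases,
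$$|G^{(J)}(u)|\ge(J-1)!\,(b/2)^J/5.$$
By (11), the losses differ by
$$\frac{Jb}{1+b}|\mathcal A(G)|\ge\frac{4b}{5(1+b)}\Big(\frac b4\Big)^J\ge2\Big(\frac b4\Big)^{J+1}\ge2(200J)^{-J-1}.\qquad∎$$

**Remark.** The resulting minimax bounds also hold when the class is a function of each data point. Randomly partition a large set of tags equally among the classes, and append to each point a uniform tag of its class. Unless a tag repeats, the tags are independent of the rest of the sample. For any fixed sample size, the probability of a repeat tends to zero with the number of tags.

### A.5 Proof of Theorem 5

Let $E$ be the best uniform error in approximating $g(f)=\log(1+Hf)$ on $[0,1]$ by a polynomial $P$ of degree at most $k$. We first show that
$$E\ge\frac16\log\frac{H}{16k^2}.\tag{12}$$
Put $r=H/(4k^2)$, and assume $r\ge1$, since otherwise (12) is trivial. The polynomial $D(f)=P(f)-P(f/r)$ vanishes at zero and has supremum norm at most $\log r+2E$. Markov's polynomial inequality, $\|D'\|_\infty\le2k^2\|D\|_\infty$ on $[0,1]$, gives
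$$\log\frac{1+r}2-2E\le D\Big(\frac1{4k^2}\Big)\le\frac12\log r+E.$$
Rearranging proves (12).

By duality for best uniform approximation, there are probability measures $\pi_1,\pi_2$ on $[0,1]$ with equal moments up to order $k$ and $\int g\,d(\pi_1-\pi_2)=2E$.

Take equally likely classes $c=\pm1$. An anchor is $(c,f_1,f_2)$, with independent $f_i\sim\pi_i$. An image of class $c'$ is $(c',U)$, with $U$ uniform on $[0,1]$. Define
$$s_i=\gamma^2cc'\,\big(1-2\cdot\mathbf 1\{U<f_i\}\big).$$
Unlabeled images receive independent uniform signs, whatever the anchor. Given the anchor, each of the $k$ positives independently receives a negative sign with probability $f_i$. The joint law of all scores depends only on the first $k$ moments of $\pi_i$. Every local objective therefore agrees on $s_1$ and $s_2$.

A true negative receives a positive sign with probability $f_i$. By (10), the conditional loss is $(1-f)L_+(f)+fL_-(f)$ at $f=f_i$. Up to an affine function, this equals
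$$g(f)-f\log\frac{f+1/H}{f+1/H'}.$$
The subtracted term lies in $[0,1/H]$. Hence $\overline{\mathcal L}(s_1)-\overline{\mathcal L}(s_2)\ge2E-1/H$, and (12) completes the proof. ∎
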